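# Cost of clipping in non-convex noisy gradient descent: Sharp relaxation time and a stretched-exponential law at infinite width

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Akiyama (2021) proved that noisy gradient descent on an infinitely wide two-layer network with decaying neuron scales can outperform every linear estimator. They clip the output weights at a level $R$ for technical reasons, and their bound on the running time is at least exponential in the sample size $n$. We ask whether the clipping causes this exponential cost. For sigmoid neurons whose scales decay as $m^{-\alpha}$, we show that the worst-case spectral gap $\Lambda$ of the Langevin dynamics satisfies

$$\log(1/\Lambda)\;\asymp\; n^{\frac{2\alpha}{2\alpha+1}}+n\,R^{-\frac1{\alpha-1}},$$

uniformly in $R\in[1,\infty]$, in every input dimension $d\ge3$. The upper bound holds for every teacher and input distribution. One fixed problem with a three-neuron teacher attains it for all $R$. Thus any fixed clipping level makes the worst-case relaxation time exponential, whereas without clipping it is a stretched exponential. The known separation from linear estimators can consequently be obtained in subexponentially many iterations.

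## 1 Introduction

A theory of the advantage of deep learning over kernel methods has to account for both the excess risk and the cost of training. Suzuki and Akiyama (2021) addressed both for a network of infinite width in which later neurons have smaller output scales and stronger ridge penalties. Noisy gradient descent (NGD) on this network converges to a Gibbs posterior, whose excess risk can be of smaller order than that of any linear estimator.

The computational part of their result rests on the ergodic theory of infinite-dimensional Langevin dynamics (Muzellec et al., 2020; Suzuki, 2020). To apply it, they replace each output weight $w$ by $R\tanh(w/R)$, and they describe this clipping as a technical device. Their convergence rate is exponentially small in the inverse temperature $\beta\asymp n$. The standard perturbation argument gives a spectral gap of at least $\exp(-CR^2n)$. This bound worsens as $R$ grows and says nothing at $R=\infty$.

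We show that the true worst-case behavior goes in the opposite direction. It is governed by the *effective width*

$$N\asymp\min\{n^{1/(2\alpha+1)},\,R^{1/(\alpha-1)}\}.$$

Our contributions are as follows.

- We construct a fixed regression problem, with the logistic activation and a three-neuron teacher, whose relaxation time is at least $\exp(cn/N)$.
- We prove that the relaxation time is at most $\exp(Cn/N)$ for every problem in the model. The main step shows that all valleys of the regularized objective have depth $O(1/N)$. Neurons can pass their tasks to later neurons, as guests change rooms in Hilbert's hotel.
- We deduce that NGD with a growing clipping level attains a fast excess risk rate in $\exp(O(n^{2\alpha/(2\alpha+1)}))$ iterations.

**Other related work.** For a fixed smooth potential on a compact manifold, $\log(1/\Lambda)=\beta H+O(\log\beta)$, where $H$ is the depth of the deepest spurious valley (Holley et al., 1989). No fractional power of $\beta$ occurs there. Arrhenius laws also hold for metastable stochastic PDEs (Berglund and Gentz, 2013). General guarantees for non-convex learning (Raginsky et al., 2017) and for mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022; S. Wang, 2024) rely on constants whose available bounds are exponential in the inverse temperature.

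Better guarantees are known in other settings. G. Wang et al. (2024) obtained a polynomial local rate for a bilevel dynamics with a single-neuron teacher. McDonald and Barron (2024) and Tiwary et al. (2026) studied posterior sampling for wide networks, and Tsipory et al. (2026) studied global convergence of noisy training. We know of no earlier matching bounds for the spectral gap of a network with decaying scales.

Our paths build on two ideas from the landscape literature. One is to free some neurons and then interpolate in the output layer (Freeman and Bruna, 2017; Venturi et al., 2019; Kuditipudi et al., 2019). The other is to exchange weight between duplicated neurons (Şimşek et al., 2021). Here the neurons are not exchangeable, and the price of each exchange determines the exponent. Creating local minima for sigmoid units through the choice of data goes back at least to Auer et al. (1996).

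## 2 Problem setting and model

We observe

$$y_i=f^{\mathrm o}(x_i)+\epsilon_i\qquad(i=1,\dots,n).$$

The inputs are i.i.d. from a distribution $P_X$ on $[0,1]^d$. The noise variables are i.i.d., independent of the inputs, centered, and bounded by $U$ in absolute value. The empirical risk is $\widehat{\mathcal L}(f)=\frac1n\sum_i(y_i-f(x_i))^2$, and the excess risk is $\|f-f^{\mathrm o}\|^2_{L_2(P_X)}$.

### 2.1 Model of true functions

For $R\in[1,\infty)$ put $\bar w=R\tanh(w/R)$, and for $R=\infty$ put $\bar w=w$. For $W=(w_{1,m},w_{2,m})_{m\ge1}$ with $w_{1,m}\in\mathbb R^{d+1}$ and $w_{2,m}\in\mathbb R$, define

$$f_W(x)=\sum_m a_m\bar w_{2,m}\,\sigma_m(w_{1,m}^\top[x;1]),\qquad \|W\|_{\mathcal H_\gamma}^2=\sum_m\mu_m^{-\gamma}(|w_{1,m}|^2+w_{2,m}^2).$$

Following Suzuki and Akiyama, we fix $\gamma>0$ and suppose that

$$f^{\mathrm o}=f_{W^{\mathrm o}}\in\mathcal F_\gamma:=\{f_W:\|W\|_{\mathcal H_\gamma}\le1\}.$$

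## 3 Estimator

The student uses the first $M\le\infty$ neurons and the objective

$$\mathcal E(W)=\widehat{\mathcal L}(f_W)+\tfrac\lambda2\|W\|^2_{\mathcal H_1}.$$

**Noisy gradient descent.** Let $A$ multiply the parameters of neuron $m$ by $\lambda/\mu_m$, and let $S_\eta=(\mathrm I+\eta A)^{-1}$. NGD is the iteration

$$W_{k+1}=S_\eta\big(W_k-\eta\nabla\widehat{\mathcal L}(f_{W_k})+\sqrt{2\eta/\beta}\,\xi_k\big),\tag{1}$$

with independent standard Gaussian $\xi_k$. It discretizes

$$\mathrm dW_t=-\nabla\mathcal E(W_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t.\tag{2}$$

**Spectral gap.** The Gibbs posterior is $\pi\propto e^{-\beta\widehat{\mathcal L}(f_W)}\nu$, where $\nu$ is the centered Gaussian measure with covariance $(\beta A)^{-1}$. The spectral gap is

$$\Lambda=\inf_F\frac{\beta^{-1}\int|\nabla F|^2\,\mathrm d\pi}{\mathrm{Var}_\pi(F)},$$

where $F$ ranges over nonconstant bounded Lipschitz functions of finitely many coordinates. This definition also applies when $M=R=\infty$. We call $1/\Lambda$ the relaxation time.

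## 4 Convergence rate of the dynamics

**Assumption 1.**

1. We have $\mu_m=m^{-2}$, $a_m=\mu_m^{\alpha_1}$, $b_m=\mu_m^{\alpha_2}$ and $\sigma_m(u)=b_m^s\sigma(u/b_m)$, where $\sigma(u)=1/(1+e^{-u})$, $\alpha_1>1/2$, $\alpha_2\ge1/2$ and $s\ge3$.
2. We have $\beta=\beta_0n$ for a constant $\beta_0>0$, $\lambda=1/\beta$, and $n^{4/5}\le M\le\infty$.

These are the architecture and the scaling of $\beta,\lambda$ under which Suzuki and Akiyama compare NGD with linear estimators. They require $\alpha_2>\gamma/2$, which implies our condition on $\alpha_2$ when $\gamma\ge1$.

Put $\alpha=2\alpha_1+2s\alpha_2$, so that $\alpha>4$. In the coordinates $z_m=m^{-\alpha}\bar w_{2,m}$ and $v_m=m^{2\alpha_2}w_{1,m}$, the network is $f_W=\sum_mz_m\sigma(v_m^\top[x;1])$. Define

$$N_\lambda=\lambda^{-1/(2\alpha+1)},\qquad N_R=R^{1/(\alpha-1)},\qquad N=\min\{N_\lambda,N_R\}.$$

Throughout, $n$ is sufficiently large. All constants depend only on $d,\alpha_1,\alpha_2,s,\gamma,U,\beta_0$. In particular, $R$ and $M$ may vary with $n$.

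### 4.1 Lower bound for the relaxation time

**Theorem 1.** *Suppose that Assumption 1 holds and $d\ge3$. There are a distribution $P_X$ and a three-neuron function $f^{\mathrm o}\in\mathcal F_\gamma$, both independent of $n,R,M$, such that with probability $1-o(1)$ over the data,*

$$1/\Lambda\ge\exp(cn/N).$$

*On the same event, if $M<\infty$, there is an initial distribution for (2) such that, for each $t\le\exp(cn/N)$, the excess risk of $f_{W_t}$ is at least $c$ with probability at least $1/2$.*

The proof is in Appendix A. Each of the first $O(N)$ neurons is assigned to a point of the input distribution, and abandoning that point costs order $1/N$. The remaining neurons are too weak to fit the teacher.

### 4.2 Upper bound for the relaxation time

The proofs for this subsection are in Appendix B. Put $M_0=\lceil n^{4/5}\rceil$. Let $K$ be the box of networks of width $M_0$ with $|w_{2,m}|\le n^{3/2}$ and $|w_{1,m}|_\infty\le n^5$ for all $m$. Let $W^*\in K$ consist of the first $\lceil N^{1/4}\rceil$ neurons of the teacher.

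**Proposition 1.** *Under Assumption 1, for every $P_X$ and $f^{\mathrm o}\in\mathcal F_\gamma$, the following holds with probability at least $1-e^{-\sqrt n}$. Every $W_0\in K$ lies in the same connected component as $W^*$ of the set*

$$\{W\in K:\mathcal E(W)\le\mathcal E(W_0)+C/N\}.$$

Here is the intuition for the value of $N$. Multiplying the student by $1-t$ raises the loss by $O(t)$. It also saves enough penalty to move neurons outward by a relative amount of order $t$, which opens a vacancy near index $1/t$. To insert $tf^{\mathrm o}$, the vacant neuron must carry weight of order $t$. This costs $\lambda t^{-2\alpha}$ and requires $t^{1-\alpha}\lesssim R$. The best feasible choice is $t\asymp1/N$.

**Theorem 2.** *Under Assumption 1, for every $d\ge1$, $P_X$ and $f^{\mathrm o}\in\mathcal F_\gamma$, with probability at least $1-e^{-\sqrt n}$,*

$$1/\Lambda\le\exp(Cn/N).$$

**Corollary 1.** *Suppose in addition that $\gamma\ge1$ and $\beta_0\le1/(4U^2)$. Take $R=\sqrt n$, $M=M_0$ and $W_0\sim\nu$. There are a step size $\eta$ and an iteration count $k\le\exp(Cn^{2\alpha/(2\alpha+1)})$ such that the truncation $\widehat f$ of $f_{W_k}$ to $[-2,2]$ satisfies*

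$$\mathrm E\|\widehat f-f^{\mathrm o}\|^2_{L_2(P_X)}\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha+1}{2\alpha+2}}.$$

### 4.3 Comparison between clipped and unclipped networks

For $d\ge3$, the two theorems give three regimes.

| Clipping level | Worst-case order of $\log(1/\Lambda)$ |
|---|---|
| $R$ fixed | $n$ |
| $1\ll R\le n^{(\alpha-1)/(2\alpha+1)}$ | $nR^{-1/(\alpha-1)}$ |
| $n^{(\alpha-1)/(2\alpha+1)}\le R\le\infty$ | $n^{2\alpha/(2\alpha+1)}$ |

Hence no sharper analysis can remove the exponential dependence at a fixed clipping level. Adding neurons does not remove it either, since the bounds are uniform in $M$. Raising $R$ does remove it, and further increases beyond the threshold in the table leave the order unchanged.

The statistical advantage survives this change. Every risk exponent in Corollary 1 of Suzuki and Akiyama is less than $1-1/(\alpha+2)$, while ours is $1-1/(2\alpha+2)$. So for $\gamma\ge1$, each of their separations from linear estimators holds at subexponential cost. A faster decay of the neuron scales improves the risk bound but lengthens the worst-case relaxation time.

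## 5 Conclusion

We determined the logarithm of the worst-case relaxation time, up to a constant factor, at every clipping level. It has the order of the inverse temperature divided by an effective width, which both clipping and regularization limit. The lower bound uses an atomic input distribution and an unfavorable initial distribution. We have not determined whether the dynamics is faster for uniform inputs or from $W_0=0$, and the range $\alpha_2<1/2$ remains open.

## Appendix A. Proof of Theorem 1

We first fix notation for both appendices. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the empirical inner product and norm. From now on, $\mathcal E$ is the objective at width $M_0$, a function on $\mathbb R^p$ with $p=(d+2)M_0$. Since $N\lesssim n^{1/9}$, we have $p\log n=o(n/N)$. Every teacher satisfies $|z_l^{\mathrm o}|\le l^{-4}$, $|v_l^{\mathrm o}|\le l^{2\alpha_2}$ and $\|f^{\mathrm o}\|_\infty<2$.

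We can write $\mathcal E=\|y-f_W\|^2+\sum_m\{P_m(z_m)+I_m(v_m)\}$, where the outer and inner penalties are

$$P_m(z)=\tfrac\lambda2m^2\{R\,\mathrm{artanh}(m^\alpha z/R)\}^2,\qquad I_m(v)=\tfrac\lambda2m^{2-4\alpha_2}|v|^2.$$

We take the limit when $R=\infty$, and set $P_m(z)=\infty$ if $m^\alpha|z|\ge R$. The function $P_m$ is even and convex, and $I_m$ is nonincreasing in $m$. For admissible $z\ge0$,

$$P_m'(z)\ge\lambda m^{2\alpha+2}z,\qquad P_m(z)\le\lambda m^{2\alpha+2}z^2\quad\text{if }m^\alpha z\le R/2.\tag{3}$$

Convexity of artanh on $[0,1)$ gives

$$P_m(z)\le P_{m'}(z)\le P_m\big((m'/m)^{\alpha+1}z\big)\qquad(m'\ge m).\tag{4}$$

With $\Pi=\sum_mP_m(z_m)$, the clipping and the Cauchy–Schwarz inequality give

$$\sum_m|z_m|\lesssim(\Pi/\lambda)^{1/2},\qquad\sum_{m>j}|z_m|\le\min\{Rj^{1-\alpha},\,(\Pi/\lambda)^{1/2}j^{-\alpha-1/2}\}.\tag{5}$$

At width $M$, let $W^{(0)}$ denote the first $M_0$ neurons and split $f_W=f^{(0)}+f^{(1)}$ accordingly. Put $T^2=\sum_{m>M_0}m^{-2}w_{2,m}^2$. Then

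$$\|f^{(1)}\|_\infty\le\sum_{m>M_0}m^{-\alpha}|w_{2,m}|\le n^{-2}T,\qquad\nu(T>2)\le e^{-n^3}.\tag{6}$$

The last bound follows from $\int e^{M_0^4T^2/4}\,\mathrm d\nu\le e^{M_0}$.

Set $C_*=(U+2)^2+1$, so that $\mathcal E(0)\le C_*-1$. The unit neighborhood of $\{\mathcal E\le C_*\}$ lies in $K$, where $\mathcal E$ is $n^C$-Lipschitz. Fix $\rho=n^{-C'}$ so that moving a point of this sublevel set by at most $2\rho$ changes $\mathcal E$ by at most $1/n$.

**Lemma 1.** *Let $\delta=n^{-1/12}$ and $\psi(u)=u\sigma'(u)$. With probability at least $1-e^{-\sqrt n}$,*

$$|\langle\epsilon,g\rangle|\le\delta\|g\|+\delta^2$$

*for all $g=c_1f_W+c_2f_{W'}+c_3f^{\mathrm o}$ and all $g=\psi(v_m^\top[x;1])$, where $W,W'\in K$, $|c_i|\le1$ and $m\le M_0$.*

*Proof.* These functions have a $1/n$-net in the sup-norm of size $\exp(Cp\log n)$. Conditionally on the inputs, Hoeffding's inequality bounds the probability of $|\langle\epsilon,g\rangle|>\delta\|g\|$ by $2\exp(-n^{5/6}/(2U^2))$ for each net point. Take a union bound. The approximation error is at most $(U+\delta)/n\le\delta^2$. ∎

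Note that $\delta^2=o(1/N)$. On this event, every $W\in K$ satisfies

$$\tfrac12\|f_W-f^{\mathrm o}\|^2-4\delta^2\le\widehat{\mathcal L}(f_W)-\|\epsilon\|^2\le2\|f_W-f^{\mathrm o}\|^2+4\delta^2.\tag{7}$$

**Lemma 2.** *For $\mathcal A\subset\mathbb R^p$, let $Z(\mathcal A)=\int\mathbf 1\{W^{(0)}\in\mathcal A\}e^{-\beta\widehat{\mathcal L}(f_W)}\mathrm d\nu$.*

1. *If $\mathcal E\ge e_0$ on $\mathcal A$, where $0\le e_0\le C_*$, then $\log Z(\mathcal A)\le-\beta e_0+Cp\log n$.*
2. *If $\mathcal A$ is the $\rho$-ball around $W'$ and $\mathcal E(W')\le C_*$, then $\log Z(\mathcal A)\ge-\beta\mathcal E(W')-Cp\log n$.*

*Proof.* By (6), the event $T>2$ contributes negligibly. For $T\le2$ we have $\widehat{\mathcal L}(f_W)\ge(1-\frac1n)\widehat{\mathcal L}(f^{(0)})-4n^{-3}$. Therefore

$$\beta\widehat{\mathcal L}(f_W)+\tfrac12\|W^{(0)}\|_{\mathcal H_1}^2\ge(1-\tfrac1n)\beta\mathcal E(W^{(0)})+\tfrac1{2n}\|W^{(0)}\|^2_{\mathcal H_1}-1.$$

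Gaussian integration contributes a factor $n^{p/2}$ and proves the first claim. For the second, the left side is at most $\beta\mathcal E(W')+C$ on $\mathcal A\times\{T\le2\}$. The ball has volume at least $(\rho/\sqrt p)^p$, and the Gaussian normalizing factor is at least $(2\pi)^{-p/2}$. ∎

**The regression problem.** We use three input coordinates and set the others to zero. With $t_i=i^{-1/4}$ for $i\ge1$, define *sites* and *guards* by

$$\zeta_i=(t_i,t_i^2,\tfrac12),\qquad\zeta_i^\pm=\tfrac12(\zeta_i+\zeta_{i+1})\pm(0,0,\tfrac12).$$

The distribution $P_X$ gives mass $p_i\propto i^{-1-1/\alpha}$ to $\zeta_i$ and mass $8p_i$ to each of $\zeta_i^\pm$, where $17\sum_ip_i=1$. Writing $x^{(l)}$ for the $l$-th coordinate, take

$$f^{\mathrm o}(x)=c_0\{\sigma(c_0x^{(3)})+\sigma(c_0(1-x^{(3)}))-c_0'\},$$

where $c_0'$ is the average of $2\sigma(c_0/2)$ and $\sigma(0)+\sigma(c_0)$. By strict concavity of $\sigma$ on $[0,\infty)$, there is $\Delta>0$ such that $f^{\mathrm o}=\Delta$ on sites and $f^{\mathrm o}=-\Delta$ on guards. The constant term is a third neuron with $v_3=0$. For a small constant $c_0>0$, we have $\Delta\le1/8$ and $f^{\mathrm o}\in\mathcal F_\gamma$ for all $R\ge1$.

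By (5), we can fix $j=\lceil C_1N\rceil$, with $C_1\ge1$, so that

$$\mathcal E(W)\le C_*\quad\Longrightarrow\quad\sum_{j<m\le M_0}|z_m|\le\Delta/2.\tag{8}$$

The next lemma assigns the first $j$ neurons to sites.

**Lemma 3.** *There are integers $2\le\iota(m)\lesssim N$, for $m\le j$, such that the numbers*

$$\kappa_m=\min\{p_{\iota(m)}/(\lambda m^{2\alpha+2}),\,Rm^{-\alpha}\}$$

*have the following properties.*

1. *For every $m\le j$, $p_{\iota(m)}\min\{1,\kappa_m\}\gtrsim1/N$.*
2. *If at least two neurons are assigned to $i$, then $\sum_{\iota(m)=i}\kappa_m\le\Delta/8$.*

*Proof.* Put $\omega(m)=\min\{(N_\lambda/m)^\alpha,(N_R/m)^{\alpha-1}\}$. For $m\le j$ we have $1\lesssim\omega(m)\lesssim(N/m)^\alpha$. Let $m_*\le\lceil N\rceil$ be the first index with $\omega(m)\le m$, and let $L=24/\Delta$. Define

$$\iota(m)=1+\lceil L\omega(m)\rceil\quad(m\ge m_*),\qquad\iota(m)=\iota(m_*)+m\quad(m<m_*).$$

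These indices are $O(m_*)=O(N)$.

For $m\ge m_*$, we have $\omega(m)^{-1-1/\alpha}\lesssim p_{\iota(m)}\le\omega(m)^{-1-1/\alpha}$. Substitution gives $\omega(m)/m\lesssim\kappa_m\le\omega(m)/m\le1$. Hence

$$p_{\iota(m)}\kappa_m\gtrsim\omega(m)^{-1/\alpha}/m\gtrsim1/N.$$

If $m_*>1$, then $\omega(m_*)\ge2^{-\alpha}\omega(m_*-1)\gtrsim m_*$. Thus $p_{\iota(m)}\gtrsim p_{\iota(m_*)}$ and $\kappa_m\gtrsim\kappa_{m_*}$ for $m<m_*$. This proves the first claim.

Neurons sharing a site form an interval $[m_1,m_2]\subset[m_*,j]$ with $\omega(m_1)-\omega(m_2)\le1/L$. Since $m\omega(m)$ is nonincreasing,

$$\frac{\omega(m)}m\le\omega(m-1)-\omega(m),\qquad\frac{\omega(m_1)}{m_1}\le2\{\omega(m_1)-\omega(m_1+1)\}.$$

The sum of $\kappa_m$ over the interval is therefore at most $3/L=\Delta/8$. ∎

*Proof of Theorem 1.*

**Step 1: the sample.** Compare $\frac1n\sum_i\delta_{x_i}$ with $P_X$, and $\frac1n\sum_iy_i\delta_{x_i}$ with $f^{\mathrm o}P_X$. Both expected total variation distances are at most

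$$C\sum_i\min\{\sqrt{p_i/n},\,p_i\}\lesssim n^{-1/(\alpha+1)}.$$

With probability $1-o(1)$, both distances are at most $n^{-1/(2\alpha)}=o(1/N)$. We work on this event and that of Lemma 1.

**Step 2: the trap.** Let $S\subset\mathbb R^p$ be the closed set on which, for every $m\le j$, we have $z_m\ge0$ and the site $\zeta_{\iota(m)}$ maximizes $v_m^\top[x;1]$ among all atoms of $P_X$. For $W\in S$, write $g_m=z_m\sigma(v_m^\top[x;1])$ and define

$$u_m=g_m(\zeta_{\iota(m)}),\qquad \tilde g_m=g_m-u_m\mathbf 1_{\zeta_{\iota(m)}},\qquad\ell_m=\sup_{\text{atoms}}\tilde g_m.$$

The boundary of $S$ is contained in the closed set

$$\mathcal B=\{W\in S:u_m=\ell_m\text{ for some }m\le j\}.$$

Fix $m\le j$ and put $i=\iota(m)\ge2$. The value $v_m^\top[\zeta_l;1]$ is a quadratic in $t_l$ with an interior maximum. It is therefore unimodal in $l$, with mode $i$.

For $l\ne i$, consider the edge from $\zeta_l$ to the next site toward $\zeta_i$. One of its two guards has value at least $g_m(\zeta_l)$ and mass at least $8p_l$. Different $l$ give different edges. By unimodality, $\ell_m$ is attained at a guard of an edge adjacent to $\zeta_i$. Thus

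$$\int_{\text{guards}}g_m\,\mathrm dP_X\ge8\max\Big\{\sum_{l\ne i}p_lg_m(\zeta_l),\ p_i\ell_m\Big\}.$$

It follows that $\int(f^{\mathrm o}+\Delta/2)\tilde g_m\,\mathrm dP_X\le-\frac52\Delta p_i\ell_m$. Since $p_i\gtrsim1/N$, Step 1 gives

$$\langle y+\Delta/2,\tilde g_m\rangle\le-2\Delta p_i\ell_m,\qquad\langle y+\Delta/2,\mathbf 1_{\zeta_i}\rangle\le2\Delta p_i.\tag{9}$$

**Step 3: the depth of the trap.** Let $W$ minimize $\mathcal E$ on $\mathcal B$, with value $e_*$. Since $0\in\mathcal B$, we have $e_*\le C_*-1$. Choose $m_0$ with $u_{m_0}=\ell_{m_0}$. Let $f_>$ be the sum of the neurons with $m>j$, so that $\|f_>\|_\infty\le\Delta/2$ by (8). Decompose $f_W=f^\sharp+g$, where

$$f^\sharp=f_>+\sum_{m\le j,\,m\ne m_0}u_m\mathbf 1_{\zeta_{\iota(m)}},\qquad g=g_{m_0}+\sum_{m\le j,\,m\ne m_0}\tilde g_m.$$

We have $f^\sharp\ge-\Delta/2$ and $g\ge0$. By (9), $\langle y-f^\sharp,g\rangle\le\langle y+\Delta/2,g\rangle\le0$. Hence $\widehat{\mathcal L}(f_W)\ge\widehat{\mathcal L}(f^\sharp)$.

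Keeping the neurons with $m>j$ fixed, define for $u\in[0,\infty)^j$

$$\Phi(u)=\widehat{\mathcal L}\Big(f_>+\sum_{m\le j}u_m\mathbf 1_{\zeta_{\iota(m)}}\Big)+\sum_{m\le j}P_m(u_m)+\sum_{m>j}\{P_m(z_m)+I_m(v_m)\}.$$

Since $u_m\le z_m$, we have shown that $e_*\ge\min\{\Phi(u):u_{m_0}=0\}$. Let $u$ now attain this minimum.

Up to an additive constant, the loss term of $\Phi$ is

$$\sum_i\widehat p_i\Big(Y_i-\sum_{\iota(m)=i}u_m\Big)^2,$$

summed over assigned sites. Here $\widehat p_i\in[p_i/2,2p_i]$ is the empirical mass of $\zeta_i$, and $Y_i\in[\Delta/4,2\Delta]$ is its mean label minus $f_>(\zeta_i)$. The first-order conditions and (3) give $u_m\le\min\{\kappa_m,2\Delta\}$. By Lemma 3, the residual at $i=\iota(m_0)$ is at least $\Delta/8$.

Raise $u_{m_0}$ from $0$ to $q=c_1\min\{1,\kappa_{m_0}\}$, where $c_1=\Delta/48$. By (3) and Lemma 3, this lowers $\Phi$ by at least $(\Delta/8-3c_1)p_iq\gtrsim1/N$.

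It remains to realize the indicators by sigmoids. The affine function $x^{(2)}-2t_ix^{(1)}+t_i^2$ vanishes at $\zeta_i$ and is at least $ci^{-5/2}$ at every other atom. For $i\lesssim N$, a sigmoid with $|v|\lesssim N^{5/2}\log n$ therefore approximates $\mathbf 1_{\zeta_i}$ within $n^{-2}$ on all atoms. The inner penalties of $j$ such neurons total $O(\lambda N^6\log^2n)=o(1/N)$. We obtain $W'\in S$ with

$$\mathcal E(W')\le e_*-c/N.\tag{10}$$

**Step 4: a test function.** On $S\cap\{\mathcal E\le C_*\}$ we have $f_W\ge-\Delta/2$, whereas $f^{\mathrm o}=-\Delta$ on the guards. By (7), $\mathcal E\ge\|\epsilon\|^2+c$ on all of $S$. In contrast, $\mathcal E\le\|\epsilon\|^2+o(1)$ on the $\rho$-ball around $W^{\mathrm o}$.

Let $F=\min\{1,\mathrm{dist}(W^{(0)},S^c)/\rho\}$. Then $F=0$ on that ball. By (10), the $2\rho$-ball around $W'$ misses $\mathcal B$, so $F=1$ on the $\rho$-ball around $W'$. On $\{0<F<1\}$ we have $\mathcal E\ge e_*-1/n$. Lemma 2 gives

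$$\pi(0<F<1)\le e^{-cn/N}\min\{\pi(F=0),\pi(F=1)\}.$$

Now $|\nabla F|\le\rho^{-1}\mathbf 1\{0<F<1\}$ almost everywhere. Also $\mathrm{Var}_\pi(F)\ge\pi(F=0)\pi(F=1)$, and one of these two factors exceeds $1/3$. Hence $\Lambda\le n^Ce^{-cn/N}$, which proves the first claim after decreasing $c$.

For finite $M$, the stationary reversible process satisfies

$$\mathrm E(F(W_t)-F(W_0))^2\le2t\beta^{-1}\int|\nabla F|^2\mathrm d\pi.$$

Condition on $F(W_0)=1$. Then $W_t^{(0)}\notin S$ has probability at most $tn^Ce^{-cn/N}$. The law of $W_t$ is bounded by $\pi/\pi(F=1)$. By Lemma 2 and (6), the event $\{\mathcal E>C_*\}\cup\{T>2\}$ thus has probability at most $e^{-cn}$. Outside these events, $f_{W_t}\ge-\Delta/2-2n^{-2}$, so the excess risk is at least $\Delta^2/5$. ∎

## Appendix B. Proofs of Proposition 1, Theorem 2 and Corollary 1

### B.1 Auxiliary lemmas

Let $C_P(\mu)$ be the best constant in $\mathrm{Var}_\mu(F)\le C_P\int|\nabla F|^2\mathrm d\mu$. We use the following standard facts (see Bakry et al., 2014).

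- Reweighting a measure by $e^\varphi$ multiplies $C_P$ by at most $e^{\sup\varphi-\inf\varphi}$.
- The constant of a product measure is the maximum of the constants of its factors.
- A Gaussian measure with covariance at most $\mathrm I$, restricted to a convex set, has $C_P\le1$.
- For the uniform measure on a box, $C_P$ is at most the squared diameter.

The first lemma builds up the teacher from neurons of bounded weight.

**Lemma 4.** *There are functions $g_i=q_i\sigma((v^{\mathrm o}_{l_i})^\top[x;1])$, with $|q_i|\le2$ and $l_i\le(2i)^{1/4}$, such that*

$$\|g_1+\dots+g_i-if^{\mathrm o}\|_\infty\le Ci^{1/4}\qquad(i\ge1).$$

*Proof.* Put $\tau=\sum_ll^{-4}<2$. List the pairs $(l,r)$ of positive integers in nondecreasing order of $rl^4$. If the $i$-th pair is $(l,r)$, take $l_i=l$ and $q_i=\tau l^4z_l^{\mathrm o}$.

Let $D$ be the value of $rl^4$ at the $i$-th pair, and let $n_l$ count the occurrences of $l$ up to that point. Then $0\le Dl^{-4}-n_l\le\min\{1,Dl^{-4}\}$ and $D\le2i$. Since $\sum_ln_l=i$,

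$$\sum_l|n_l-il^{-4}/\tau|\le2\sum_l(Dl^{-4}-n_l)\le Ci^{1/4}.$$

The claim follows. ∎

The next lemma is a vector-field form of the Lyapunov method of Bakry et al. (2008).

**Lemma 5.** *Let $M<\infty$, and let $\pi_K\propto e^{-\beta\mathcal E}\mathbf 1_K$ on $\mathbb R^p$. Then $C_P(\pi)\le e^{C\sqrt n}\max\{1,C_P(\pi_K)\}$.*

*Proof.* Write $\pi\propto e^{-V}$. For a bounded vector field $X$ whose components have bounded derivatives in their own coordinates, integration by parts gives

$$\int F^2\Psi\,\mathrm d\pi\le\int|\nabla F|^2\mathrm d\pi,\qquad\Psi=X\cdot\nabla V-\mathrm{div}X-|X|^2.\tag{11}$$

Put $a=\max_{m\le M_0}|w_{2,m}|$ and $b^2=\sum_{m\le M_0}|w_{1,m}|^2$. We define $X$ on three groups of coordinates and set it to zero on the others.

On the output weights with $m\le M_0$, take $X^{(0)}=Y/\sqrt{1+|Y|^2}$. Here $Y_m=\frac R2\sinh(2w_{2,m}/R)$, or $Y_m=w_{2,m}$ if $R=\infty$. Differentiating $f_W$ along $Y$ gives $f^{(0)}$. Moreover, $\|f^{(0)}\|\le2a\le2|Y|$ and $\langle f_W-y,f^{(0)}\rangle\ge-\|f^{(1)}-y\|\,\|f^{(0)}\|$. Retaining only the largest coordinate in the ridge term, we get

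$$X^{(0)}\cdot\nabla V\ge(a-1)/\sqrt{2M_0}-Cn(1+n^{-2}T),\qquad\mathrm{div}X^{(0)}\le3M_0.$$

On the remaining output weights, take $X^{(1)}_m=m^{-2}w_{2,m}/\sqrt{1+T^2}$. By (6),

$$X^{(1)}\cdot\nabla V\ge M_0^2(T-1)_+-Cn^{-2}(1+a+T),\qquad\mathrm{div}X^{(1)}\le1.$$

Together, these two groups contribute at least

$$a/(2\sqrt{M_0})+\tfrac12M_0^2(T-1)_+-Cn$$

to $\Psi$. This exceeds $1$ outside $D=\{a\le n^{3/2},\,T\le2\}$.

On the inner weights with $m\le M_0$, take $X^{(2)}_m=\mathbf 1_D\,w_{1,m}/\sqrt{1+b^2}$. The indicator does not depend on these coordinates. On $D$, the gradient of $\beta\widehat{\mathcal L}$ in these coordinates has norm at most $Cn^4$. So this group contributes at least $b-Cn^4$ there.

Thus $\Psi\ge1-Cn^4\mathbf 1_{K'}$, where $K'=K\times\{T\le2\}$. Center $F$ on $K'$ and apply (11) to obtain

$$C_P(\pi)\le1+Cn^4C_P(\pi(\cdot\mid K')).$$

On $K'$, (6) gives $\beta|\widehat{\mathcal L}(f_W)-\widehat{\mathcal L}(f^{(0)})|\le C\sqrt n$. Up to this perturbation, $\pi(\cdot\mid K')$ is the product of $\pi_K$ and a Gaussian measure restricted to a convex set. The standard facts above complete the proof. ∎

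The last lemma is the path argument of Holley et al. (1989), with its dependence on the dimension made explicit.

**Lemma 6.** *Suppose that every $W_0\in K$ is connected to $W^*$ in $K\cap\{\mathcal E\le\mathcal E(W_0)+H\}$. Then $C_P(\pi_K)\le n^{Cp}e^{\beta H}$.*

*Proof.* Cut $K$ into $\mathcal N\le n^{Cp}$ congruent closed cells. Choose them so that the smallest box containing any two touching cells has diameter at most $1$, and $\beta\mathcal E$ varies by at most $1$ on it.

Let $F_Q$ be the $\pi_K$-mean of $F$ on a cell $Q$, and put $\mathcal D=\int|\nabla F|^2\mathrm d\pi_K$. For touching cells, the Poincaré inequality on their enclosing box gives

$$(F_Q-F_{Q'})^2\le C\mathcal D/\min\{\pi_K(Q),\pi_K(Q')\}.$$

Fix a cell $Q^*$ containing $W^*$. By hypothesis, each $Q$ is joined to $Q^*$ by a chain of at most $\mathcal N$ touching cells, each of mass at least $e^{-\beta H-2}\pi_K(Q)$. Hence $\pi_K(Q)(F_Q-F_{Q^*})^2\le C\mathcal N^2e^{\beta H}\mathcal D$. Sum over $Q$ and add the variances within cells, which total at most $C\mathcal D$. ∎

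### B.2 Proofs of Proposition 1, Theorem 2 and Corollary 1

*Proof of Proposition 1.* We work on the event of Lemma 1. We have $\|f_{W^*}-f^{\mathrm o}\|_\infty\lesssim N^{-3/4}$, and the penalty of $W^*$ is $O(\lambda\sqrt N)$. So (7) gives

$$\mathcal E(W^*)\le\min_K\mathcal E+C/N.\tag{12}$$

**Step 1: reduction to a local minimum.** Let $W$ minimize $\mathcal E$ on the component containing $W_0$. It is a local minimizer on $K$. It suffices to join any such local minimizer to $W^*$, inside $K$, with an increase of $O(1/N)$ in the objective.

Write $f=f_W$, and set

$$h=f-f^{\mathrm o},\qquad\Pi=\sum_mP_m(z_m),\qquad G=\|h\|^2+\Pi+1/N.$$

The objective is convex along the segment $\{\tau z:0\le\tau\le1\}$. Local minimality therefore gives $\|y-f\|^2+\Pi\le\|y\|^2$. In particular, $\|f\|\le C$ and $1/N\le G\le C$.

Differentiating under the shrinkage of $v_m$, and using $|\psi|\le1$ and Lemma 1, gives

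$$I_m(v_m)\le z_m\langle y-f,\psi(v_m^\top[x;1])\rangle\le3\sqrt G\,|z_m|.\tag{13}$$

By (5), the total penalty of $W$ is $O(\sqrt n)$. The paths below increase the penalty by $O(1)$ at most, so they stay in $K$.

If $N$ is bounded by a constant, shrink $z$ to zero, then shrink $v$ to zero, and then move linearly to $W^*$. This costs $O(1)$. We may thus assume that $N$ exceeds any required constant.

**Step 2: choice of scale.** Let $\theta>0$ be a small constant depending only on $\alpha$. Below, $C_0$ denotes constants independent of $\theta$. Put

$$J=(G/\lambda)^{1/(2\alpha+1)},\qquad j=\lfloor\theta\min\{J,\theta N_R\}\rfloor,\qquad k=\lfloor\theta j\rfloor.$$

Then

$$\lambda j^{2\alpha+1}\le\theta^2G,\qquad j^{\alpha-1}\le\theta^2R,\qquad k\ge\theta j/2\gtrsim G^{1/9}N\ge N^{8/9}.\tag{14}$$

Call a slot $m$ *vacant* if $z_m=0$ and $v_m=0$. First make all slots beyond $M_0/2$ vacant, by shrinking their outer and then their inner weights. By (5), this changes the function by at most $n^{-3}$.

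A neuron can be *moved* from slot $m$ to a vacant slot $m'>m$ without changing the function. Bring $v_{m'}$ linearly to $v_m$, transfer the outer weight linearly, and shrink $v_m$ to zero. By convexity and (4), the outer penalty never exceeds its final value. The inner penalty rises temporarily by at most $I_m(v_m)$, and it ends no higher than it began.

**Step 3: the path.** Call the neurons of $W$ *old*. The path has $k$ stages. In stage $i$, put $t=i/k$ and perform three operations.

1. Lower the common multiplier of the old outer weights from $1-(i-1)/k$ to $1-t$.
2. Vacate a slot in $[j,2j)$ by moving old neurons as described below.
3. Install $g_i/k$ from Lemma 4 in that slot, setting the inner weight first and then the outer weight.

We claim that every moved neuron has $|z_m|\lesssim1/j$, and that after stage $i$ the outer penalty of the old neurons is at most

$$(1-t/2)\Pi+C_0\theta tG.\tag{15}$$

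*Case $J\le\theta N_R$.* For $j\le m<2j$, consider the chain $m,2m,4m,\dots$, up to $M_0/2$. These chains are disjoint. At least $j/2\ge k$ of them have original outer penalty at most $2G/j$. In each stage, take an unused chain of this kind. Move each of its neurons to twice its index, starting from the outermost one. This vacates the first slot of the chain.

By (3), a neuron in such a chain satisfies

$$m^\alpha|z_m|\le2\sqrt{G/(\lambda j^3)}\le6\theta^{-3/2}J^{\alpha-1}\le6\theta R.$$

Since $j\asymp J$, this gives $|z_m|\lesssim1/j$. It also gives $(2m)^\alpha|z_m|\le R/2$ for small $\theta$. By (3), the move multiplies the outer penalty by at most $2^{2\alpha+3}$. Since $i/j\le\theta t$, (15) follows.

*Case $J>\theta N_R$.* In each stage, move every old neuron of original index in $[j,M_0/2]$ one slot outward, starting from the outermost one. This vacates slot $j+i-1$. Here $j\asymp N_R$, so $|z_m|\le Rj^{-\alpha}\lesssim1/j$. For $m\ge j$, (4) gives

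$$P_{m+i}((1-t)z_m)\le P_m\big((1-t)(1+\theta t)^{\alpha+1}z_m\big)\le(1-t/2)P_m(z_m).$$

Thus the moves respect the clipping, and (15) holds again.

**Step 4: the objective during stage $i$.** Throughout the stage, the old outer penalty exceeds (15) by at most $G/k\lesssim1/N$. By (13) and (14), the old inner penalty exceeds its original value by at most $C\sqrt G/j\lesssim1/N$.

The installed neurons have weights at most $2/k$, and $(2j)^\alpha\cdot2/k\le C_0\theta R\le R/2$. Their outer penalties therefore total at most

$$4i\lambda(2j)^{2\alpha+2}/k^2\le C_0\theta tG.$$

Since $l_i\le j$, their inner penalties total at most $\lambda j^3\lesssim1/N$.

By Lemma 4, the current function is $f_t+e$, where $f_t=(1-t)f+tf^{\mathrm o}$ and $\|e\|\le Ci^{1/4}/k$. Lemma 1 gives

$$\widehat{\mathcal L}(f_t)-\widehat{\mathcal L}(f)\le-\tfrac t2\|h\|^2+4\delta^2,$$

$$\widehat{\mathcal L}(f_t+e)-\widehat{\mathcal L}(f_t)\le4\sqrt G\,\|e\|+2\delta^2+\|e\|^2.$$

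Here $\|e\|^2\lesssim k^{-3/2}\lesssim1/N$. Add these estimates and take $\theta$ small. The objective exceeds $\mathcal E(W)$ by at most

$$\frac{-iG/4+C\sqrt G\,i^{1/4}}k+\frac CN\ \le\ \frac{C'G^{1/3}}k+\frac CN\ \lesssim\ \frac1N.$$

The first inequality is Young's inequality, and the second follows from (14).

**Step 5: reaching $W^*$.** After stage $k$, all old outer weights vanish. Shrink the old inner weights to zero. Since $\lceil N^{1/4}\rceil<j$, the slots used by $W^*$ are now vacant.

Install the inner weights of $W^*$, interpolate linearly in $z$ to its outer weights, and shrink the inner weights in $[j,2j)$ to zero. All inner penalties involved are $O(1/N)$. Convexity in $z$ and (12) keep the objective below $\mathcal E(W)+C/N$. ∎

*Proof of Theorem 2.* For finite $M$, Proposition 1 and Lemmas 5 and 6 give

$$1/\Lambda=\beta C_P(\pi)\le\exp(Cn/N+Cp\log n)\le\exp(C'n/N).$$

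Neither the event nor the constants depend on $M$. For $M=\infty$, the likelihoods of the truncated networks are bounded by $1$ and converge $\nu$-almost surely. By dominated convergence, the Poincaré inequality passes to the limit for each function $F$ in the definition of $\Lambda$. ∎

*Proof of Corollary 1.* We combine Theorem 2 with the exponential-moment argument of Zhang (2006) and a Girsanov comparison as in Dalalyan (2017). Let $r(W)\le16$ be the excess risk of the truncation of $f_W$ to $[-2,2]$.

**Risk under $\pi$.** Put $D(W)=\widehat{\mathcal L}(f_W)-\widehat{\mathcal L}(f^{\mathrm o})$ and $Z=\int e^{-\beta D}\mathrm d\nu$. Hoeffding's lemma gives

$$\mathrm Ee^{-\beta D(W)}\le\big(\mathrm E_Xe^{-\beta_0(f_W-f^{\mathrm o})^2/2}\big)^n\le e^{-cnr(W)}.$$

Thus $\mathrm E[Z\int e^{cnr}\mathrm d\pi]\le1$. By Jensen's inequality, every deterministic set $\mathcal A$ satisfies

$$cn\,\mathrm E\!\int r\,\mathrm d\pi\le-\mathrm E\log Z\le-\log\nu(\mathcal A)+\beta\sup_{W\in\mathcal A}\|f_W-f^{\mathrm o}\|^2_{L_2(P_X)}.$$

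Take $l=\lceil(n/\log n)^{1/(2\alpha+2)}\rceil$, and define $\mathcal A$ by two independent conditions.

- Each coordinate of the first $l$ neurons is within $1/n$ of the teacher's. Since $\|W^{\mathrm o}\|_{\mathcal H_1}\le1$, this has probability at least $n^{-Cl}$.
- The sum of the other neurons has $L_2(P_X)$-norm at most $Cl^{-\alpha-1/2}$. By independence and symmetry of the output weights, this has probability at least $1/2$.

The teacher's tail is also $O(l^{-\alpha-1/2})$. Hence $\mathrm E\int r\,\mathrm d\pi\lesssim l\log n/n+l^{-2\alpha-1}$, which is the claimed rate.

**Convergence of NGD.** For $R=\sqrt n$, we have $N=N_\lambda$ and $\mathrm d\nu/\mathrm d\pi\le e^{Cn^2}$. Set

$$t_n=n^3e^{Cn/N},\qquad\eta=t_n^{-2},\qquad k=\lceil t_n/\eta\rceil.$$

On the event of Theorem 2, the law of (2) at time $k\eta$, started from $\nu$, is within $e^{-n}$ of $\pi$ in total variation.

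By (1), the variables $V_i=S_\eta^{-1}W_i$ satisfy

$$V_{i+1}=V_i-\eta\nabla\mathcal E(W_i)+\sqrt{2\eta/\beta}\,\xi_i.$$

The gradient of $\widehat{\mathcal L}$ is bounded by $n^C$, and $\nabla\mathcal E$ is globally $n^C$-Lipschitz. Iterating (1), with $\|S_\eta\|\le(1+\eta\lambda)^{-1}$, gives $\sup_i\mathrm E|W_i|^2\le n^C$. During step $i$, the Brownian interpolation of $(V_i)$ therefore has mean squared distance at most $n^C\eta$ from $W_i$.

The initial Gaussian laws have relative entropy at most $n^C\eta^2$. By Girsanov's formula, the relative entropy of the law of $V_k$ with respect to that of (2) at time $k\eta$ is at most $n^Ct_n\eta=n^C/t_n$. Finally, $r$ is $n^C$-Lipschitz and $\mathrm E|V_k-W_k|\le n^C\eta$. Pinsker's inequality and the boundedness of $r$ give

$$\mathrm E\,r(W_k)\le\mathrm E\!\int r\,\mathrm d\pi+O(1/n).$$

Since $k\le\exp(Cn^{2\alpha/(2\alpha+1)})$, the proof is complete. ∎
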